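# A Note on the Exponent 3/2 between the Forward-Douglas–Rachford and the Generalized Forward-Backward Splittings

Claude

*Autonomous unpublished manuscript*

### Abstract

A zero of $\sum_{i=1}^n A_i+B+C$, with $B$ cocoercive, can be computed by the forward-Douglas–Rachford algorithm, which gives $C$ a special role, or by the generalized forward-backward algorithm, which treats $C$ like the $A_i$ and must assign it a weight. We ask how much slower one can be than the other on the same problem, once its weights are tuned. We show that if the first halves the distance to its fixed points in $N$ iterations, then the second does so in $O(N^{3/2})$ iterations, when all but a fraction of order $N^{-1/2}$ of the weight is put on $C$. This holds for arbitrary maximally monotone operators, with an absolute constant. The exponent is sharp: on some quadratic problems with three subspace constraints, no weights, step size or relaxation do better, and in infinite dimension neither does any diagonal preconditioning. In the opposite direction, the sharp exponent is 2.

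## 1 Introduction and Motivation

Over a real Hilbert space $\mathcal H$, consider the problem

$$\text{find } x\in\operatorname{zer}\Big(\sum_{i=1}^n A_i+B+C\Big),\tag{P1}$$

where $C$ and each $A_i$ are maximally monotone and $B$ is cocoercive, together with its variational counterpart

$$\text{find } x\in\arg\min\sum_{i=1}^n g_i+f+h.\tag{P2}$$

Given a step size $\gamma$, a relaxation $\rho$, and positive weights $w_i$ summing to one, the *forward-Douglas–Rachford* algorithm (FDR) iterates

$$x\leftarrow J_{\gamma C}\Big(\sum_i w_iz_i\Big),\qquad z_i\leftarrow z_i+\rho\big(J_{\gamma A_i/w_i}(2x-z_i-\gamma Bx)-x\big).\tag{1.1}$$

It is due to Davis and Yin (2017) for $n=1$, and was written for all $n$, with preconditioners, by Raguet (2019). We say that it *particularizes* $C$. The older *generalized forward-backward* algorithm (GFB) of Raguet et al. (2013) solves the same problem by setting $A_{n+1}=C$ and omitting $J_{\gamma C}$ from (1.1). It needs one more weight.

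Raguet (2019) compares them on two applications. On the first they are indistinguishable. On the second FDR is somewhat faster, and the author suggests (§ 4.2.3) that a better weight for $C$ would close the gap. This raises a general question. *On a given problem, how closely can GFB, with its best weights, match FDR? And how closely can FDR match GFB?*

We have not found this question treated. Known rates concern one algorithm at a time, either in the worst case over a class of problems (Davis, 2015; Nguyen et al., 2025) or locally (Molinari et al., 2019). Rules for choosing a metric optimize a rate bound under strong convexity and smoothness (Giselsson and Boyd, 2017). When $B=0$, the two algorithms are Douglas–Rachford iterations in the product space of Pierra (1984) and in the reduced one of Campoy (2022), who compares them numerically; see also Aragón-Artacho et al. (2026) for related splittings. The only general comparison that we can extract from the literature uses the equivalence between linear convergence and error bounds (Luke et al., 2020; Peña et al., 2021), and it squares the number of iterations.

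Suppose that FDR halves the distance to its fixed points in $N$ iterations. We prove that GFB, with weight $1-\varepsilon$ on $C$ and a suitable step size, does so in

$$O\big(N/\varepsilon+\varepsilon N^2\big)$$

iterations, and that this is sharp for every $\varepsilon\le1/2$. Thus any fixed weights can square the number of iterations, while strongly unbalanced ones give $N^{3/2}$. No other weights do better in general. The loss reduces to a constant factor when $n=1$, or when $f$ is well conditioned. Conversely, FDR is at worst quadratically slower than GFB, and this does occur, whichever term is particularized and whatever the weights.

Informally, when convergence is slow both algorithms follow the same primal-dual flow, in two metrics which differ by $O(\varepsilon)$. A small $\varepsilon$ slows GFB down, whence the term $N/\varepsilon$. A large $\varepsilon$ shifts the frequencies of the flow. Two of them may then coincide and produce an oscillation that $B$ does not damp, whence the term $\varepsilon N^2$.

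In § 2 we write both algorithms in common coordinates. The upper bounds are stated and proved in § 3, and § 4 constructs problems attaining them. Throughout, the constants in $O(\cdot)$ are absolute.

## 2 The Two Algorithms in Common Coordinates

### 2.1 The Forward-Douglas–Rachford Algorithm

We work under the following hypotheses.

(H1) $E\colon\mathcal H\to\mathcal K$ is a linear isometry between real Hilbert spaces. The operators $A$ and $C$ are maximally monotone in $\mathcal K$ and $\mathcal H$, respectively.

(H2) $B\colon\mathcal H\to\mathcal H$ satisfies $\kappa\langle Bx-Bx'\mid x-x'\rangle\ge\|Bx-Bx'\|^2$ for all $x,x'$, where $\kappa\in\,]0,2[$.

(H3) $\operatorname{zer}(E^*AE+B+C)\neq\emptyset$.

FDR acts on a *state* $z\in\mathcal K$, with a relaxation $\rho\in\,]0,2-\kappa/2[$, by

$$x=J_CE^*z,\quad b=Bx,\quad y=J_A(2Ex-z-Eb),\quad r=Ex-y,\quad z\leftarrow z-\rho r.\tag{2.1}$$

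This covers (1.1), and also algorithm 1 of Raguet (2019), where $\gamma$ and $w_i$ become operators $\Gamma$ and $W_i$ and $z_i$ lives in a subspace $\mathcal H_i$. Indeed, endow $\mathcal H$ with the metric $\Gamma^{-1}$ and $\mathcal K=\prod_i\mathcal H_i$ with the metrics $\Gamma^{-1}W_i$. Set $Ex=(P_{\mathcal H_i}x)_i$, so that $E^*z=\sum_iW_iz_i$, and rename $\prod_iW_i^{-1}\Gamma A_i$, $\Gamma B$ and $\Gamma C$ as $A$, $B$ and $C$. We call parameters *admissible* when they satisfy the above bounds on $\kappa$ and $\rho$.

The *coordinates* of $z$ are $\omega=(x,v)$, where $v=Ex-z$. A pair $(x,v)$ gives the coordinates of $Ex-v$ if and only if $-E^*v\in Cx$. By definition of the resolvents,

$$a\overset{\rm def}=v-Eb+r\in Ay,\qquad u\overset{\rm def}=-E^*v\in Cx.\tag{2.2}$$

The following is the basic estimate of Davis and Yin (2017), in the form that we need.

**Proposition 2.1.** *Let $\Delta$ denote the difference between the quantities attached to two states, and set $m_A=\langle\Delta y\mid\Delta a\rangle$, $m_B=\langle\Delta x\mid\Delta b\rangle$ and $m_C=\langle\Delta x\mid\Delta u\rangle$, which are nonnegative. Then*

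(i) $\langle\Delta r\mid\Delta z\rangle\ge(1-\kappa/4)\|\Delta r\|^2$;

(ii) $\langle\Delta r\mid\Delta z\rangle\ge m_A+m_C+\frac12m_B\ge\frac14\|\Delta b\|^2$;

(iii) $\|\Delta x\|^2+\|\Delta v\|^2\le\|\Delta z\|^2$.

*Proof.* Expanding $m_A$ with (2.2) gives
$$\langle\Delta r\mid\Delta z\rangle=m_A+m_B+m_C+\|\Delta r\|^2-\langle\Delta r\mid E\Delta b\rangle.$$
The last inner product is at most $\frac\kappa4\|\Delta r\|^2+\frac1\kappa\|\Delta b\|^2$, and also at most $\|\Delta r\|^2+\frac14\|\Delta b\|^2$. With $\|\Delta b\|^2\le\kappa m_B\le2m_B$, this proves (i) and (ii). Finally, $\|\Delta z\|^2=\|\Delta x\|^2+\|\Delta v\|^2+2m_C$. ∎

By (i), one iteration decreases $\|\Delta z\|^2$ by at least

$$\rho\,(2-\kappa/2-\rho)\,\|\Delta r\|^2.\tag{2.3}$$

So the iteration is nonexpansive, and its fixed points form a closed convex set. Along a trajectory, $\|r\|$ and the distance to any fixed point are nonincreasing.

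We write $\operatorname{dist}(z)$ for the distance to the fixed points. The *halving time* $\tau$ of an algorithm on a given problem is the least $k\ge1$ such that $\operatorname{dist}(z_k)\le\frac12\operatorname{dist}(z_0)$ for every starting state $z_0$. When it is finite, the bound $\|z_\tau-z_0\|\le2\tau\|r_0\|$ shows that every state satisfies

$$\operatorname{dist}(z)\le4\tau\|r\|.\tag{2.4}$$

### 2.2 The Generalized Forward-Backward Algorithm

Let $s\in\,]0,1]$ and $\varepsilon\in\,]0,1[$. Consider GFB with step size $s\Gamma$, weights $\varepsilon W_i$ on the $A_i$, and weight $1-\varepsilon$ on $C$. Its state is $\zeta=(z,z_C)\in\mathcal K\times\mathcal H$, with squared norm $\varepsilon\|z\|^2+(1-\varepsilon)\|z_C\|^2$. With $x=\varepsilon E^*z+(1-\varepsilon)z_C$ and $b=Bx$, it computes

$$y=J_{\frac s\varepsilon A}(2Ex-z-sEb),\qquad c=J_{\frac s{1-\varepsilon}C}(2x-z_C-sb),\qquad R=(Ex-y,\;x-c),$$

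and updates $\zeta\leftarrow\zeta-\rho R$. We define its coordinates $\omega=(x,v)\in\mathcal H\times\mathcal K$ by the linear bijection

$$\zeta=\Big(Ex-\tfrac s\varepsilon v,\;x+\tfrac s{1-\varepsilon}E^*v\Big),\qquad\text{so that}\quad\|\zeta\|^2=\|x\|^2+\tfrac{s^2}\varepsilon\|v\|^2+\tfrac{s^2}{1-\varepsilon}\|E^*v\|^2.\tag{2.5}$$

The analogue of (2.2) is

$$a\overset{\rm def}=v-\varepsilon Eb+\tfrac\varepsilon s(Ex-y)\in Ay,\qquad u\overset{\rm def}=-E^*v-(1-\varepsilon)b+\tfrac{1-\varepsilon}s(x-c)\in Cc.\tag{2.6}$$

GFB is itself an instance of (2.1), for the isometry $x\mapsto(Ex,x)$ and the operators $\frac s\varepsilon A\times\frac s{1-\varepsilon}C$, $sB$ and $0$. Hence proposition 2.1 (i), (2.3) and (2.4) apply to it, with $s\kappa$ in place of $\kappa$. With now $m_C=\langle\Delta c\mid\Delta u\rangle$, proposition 2.1 (ii) gives

$$\langle\Delta R\mid\Delta\zeta\rangle\ge s\big(m_A+m_C+\tfrac12m_B\big)\ge\tfrac s4\|\Delta b\|^2.\tag{2.7}$$

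We make one last normalization. By monotonicity and (H2), $B$ takes a single value $b^*$ on the solutions. Replacing $(A,B)$ by $(A+Eb^*,B-b^*)$ leaves FDR unchanged, and only translates the states of GFB by $(-s\frac{1-\varepsilon}\varepsilon Eb^*,sb^*)$. We therefore assume that $b^*=0$. By (2.2) and (2.6), the fixed points of *both* algorithms are then the states whose coordinates lie in

$$Z\overset{\rm def}=\{(x,v)\mid v\in AEx,\ -E^*v\in Cx,\ Bx=0\}.$$

## 3 Simulating Each Algorithm with the Other

### 3.1 Choice of the Weights and Comparison Results

For $\varepsilon\in\,]0,1/2]$, we denote by $\mathrm{GFB}_\varepsilon$ the algorithm of § 2.2 with

$$s=\sqrt{\varepsilon(1-\varepsilon)}\qquad\text{and}\qquad\rho=1.$$

Set $\chi=0$ if $E$ is onto, which is the case when $n=1$, and $\chi=1$ otherwise. Our main result works one scale at a time, so it does not presuppose linear convergence.

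**Theorem 3.1.** *Under hypotheses H1–3, let $d>0$ and $N\ge1$. Suppose that $N$ iterations of FDR take every state at distance at most $3d$ from its fixed points to distance at most $d/4$. Then*
$$O\big(N/\varepsilon+\chi\varepsilon N^2\big)$$
*iterations of $\mathrm{GFB}_\varepsilon$ take every state at distance at most $d$ from its fixed points to distance at most $d/2$.*

Applying this with $N=4\tau$ and every $d$ gives the following.

**Corollary 3.1.** *If FDR has halving time $\tau$, then $\mathrm{GFB}_\varepsilon$ has halving time $O(\tau/\varepsilon+\chi\varepsilon\tau^2)$. For $\varepsilon=\frac12\tau^{-1/2}$ this is $O(\tau^{3/2})$. If $n=1$ and $\varepsilon=\frac12$, it is $O(\tau)$.*

The next result gives a second case where the loss is only a constant factor.

**Theorem 3.2.** *Suppose in addition that $A=\partial g$, $C=\partial h$ and $B=\nabla f$, where $g$ and $h$ are proper, convex and lower semicontinuous and $f$ is $\mu$-strongly convex. If FDR has halving time $\tau$, then $\mathrm{GFB}_{1/2}$ has halving time $O(\tau/\mu)$.*

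For problem P2 and iteration (1.1), $\mu$ is $\gamma$ times the usual modulus of $f$.

Finally, here is the converse. Taking $s=1$ is no restriction, since $\Gamma$ is arbitrary.

**Theorem 3.3.** *Under hypotheses H1–3, suppose that GFB has halving time $\tau$ for $s=1$, some $\varepsilon\in\,]0,1[$ and some admissible relaxation. Then FDR with $\rho=1-\kappa/4$ has halving time $O(\tau^2)$.*

### 3.2 Comparison Proofs

To prove theorem 3.1, we wait until GFB moves slowly, start a trajectory of FDR next to it, and show that the two stay close. Comparing two discrete trajectories at two independent times is a device from nonlinear semigroups (Crandall and Liggett, 1971; Kobayashi, 1975), and averaging near the diagonal is in the spirit of Kružkov (1970). The difficulty here is that the two trajectories dissipate different quadratic forms.

Set $\delta=\sqrt{\varepsilon/(1-\varepsilon)}\le1$, so that $\varepsilon/s=\delta$ and $(1-\varepsilon)/s=1/\delta$. We mark with primes the quantities attached to $\mathrm{GFB}_\varepsilon$, and write its residual as $R=(p,\delta q)$. Then $\|R\|^2=\varepsilon(\|p\|^2+\|q\|^2)$, and (2.6) reads

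$$\begin{aligned}y'&=Ex'-p,&a'&=v'-\varepsilon Eb'+\delta p,\\ c'&=x'-\delta q,&u'&=-E^*v'-(1-\varepsilon)b'+q.\end{aligned}\tag{3.1}$$

In coordinates, the norm (2.5) becomes

$$\|(X,V)\|_\varepsilon^2\overset{\rm def}=\varepsilon\|EX-V/\delta\|^2+(1-\varepsilon)\|X+\delta E^*V\|^2=\|X\|^2+\|V\|^2-\varepsilon\|V-EE^*V\|^2.\tag{3.2}$$

It lies between $\|X\|^2+\frac12\|V\|^2$ and $\|X\|^2+\|V\|^2$.

Let $K\ge1$ be a large absolute constant, to be fixed at the end. Until then, the constants in $O(\cdot)$ do not depend on $K$. Set

$$\nu=\sqrt N+\chi\varepsilon N,\qquad\sigma=K\nu,\qquad\eta=\frac d{K^2\nu}.$$

Take a trajectory of $\mathrm{GFB}_\varepsilon$ starting within $d$ of a fixed point $\zeta^*$. Let $\omega^*\in Z$ be the coordinates of $\zeta^*$, and $z^*$ the fixed point of FDR with the same coordinates. Discard the first $\lceil4K^4\nu^2/\varepsilon\rceil$ iterates and number the remaining ones from $j=0$.

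**Proposition 3.1.** *If $K$ is large enough, there is a trajectory $(z_k)_{k\in\mathbb N}$ of FDR such that, for all $j$ and $k$,*

(i) *$\|R_j\|\le s\eta$, and $p_j$, $q_j$ and $r_k$ are $O(\eta)$;*

(ii) *$\omega_0-\omega'_0=O(d/K)$ and $\|z_0-z^*\|\le3d$;*

(iii) *$b_k$ and $b'_j$ are $O(d/K)$, and $\sum_{k<N}\rho\|b_k\|^2+\sum_js\|b'_j\|^2=O(d^2)$.*

*Proof.* Since $s\kappa<1$, (2.3) shows that the squared residuals of the whole trajectory of $\mathrm{GFB}_\varepsilon$ sum to at most $2d^2$. They are nonincreasing and $s^2\ge\varepsilon/2$, so the remaining ones satisfy $\|R_j\|\le s\eta$. Hence $\|p_j\|,\|q_j\|\le\eta$. By (2.7), $\|b'_j\|^2\le4\eta d\le4d^2/K^2$, and
$$\|\zeta_{j+1}-\zeta^*\|^2\le\|\zeta_j-\zeta^*\|^2-\tfrac s2\|b'_j\|^2+\|R_j\|^2.$$
Summing gives $\sum_js\|b'_j\|^2\le6d^2$.

Now set $x_0=c'_0$ and $v_0=v'_0+(1-\varepsilon)Eb'_0-Eq_0$. By (3.1), $-E^*v_0=u'_0\in Cx_0$, so these are the coordinates of $z_0=Ex_0-v_0$. Clearly $\omega_0-\omega'_0=O(d/K)$. Since $\|EX-V\|\le\sqrt3\,\|(X,V)\|_\varepsilon$, we get $\|z_0-z^*\|\le\sqrt3\,d+O(d/K)\le3d$.

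As $B$ is 2-Lipschitz, the argument of $J_A$ in (2.1) is
$$Ex_0+v_0-EBx_0=Ex'_0+v'_0-\varepsilon Eb'_0+O(\eta)=y'_0+a'_0+O(\eta).$$
But $J_A(y'_0+a'_0)=y'_0=Ex_0+O(\eta)$, so $\|r_k\|\le\|r_0\|=O(\eta)$.

Finally, proposition 2.1 (ii) gives $\|b_k\|^2=O(\eta d)$ and
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\tfrac\rho2\|b_k\|^2+O(\eta^2).$$
We sum over $k<N$ and use $N\eta^2\le d^2$. ∎

Let $\omega(t)$ interpolate linearly the points $\omega_k$ placed at times $k\rho$, and $\omega'(t')$ the points $\omega'_j$ placed at times $js$. By propositions 2.1 (iii) and 3.1, both paths stay within $O(d)$ of $\omega^*$ and have speed $O(\eta)$. Writing $\omega(t)-\omega'(t')=(\tilde X,\tilde V)$, define

$$\Phi(t,t')=\tfrac12\|E\tilde X-\tilde V\|^2,\qquad\Psi(t,t')=\tfrac12\|(\tilde X,\tilde V)\|_\varepsilon^2.$$

These measure the gap between the paths in the norms of FDR and of $\mathrm{GFB}_\varepsilon$, respectively. With $k=\lfloor t/\rho\rfloor$ and $j=\lfloor t'/s\rfloor$, set also $\beta(t,t')=\eta+\|b_k\|+\|b'_j\|$.

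**Proposition 3.2.** *Outside the grid times,*
$$\partial_t\Phi+\partial_{t'}\Psi\le O(\eta\beta),\tag{3.3}$$
*and at all times,*
$$-O(d\beta)\le\Phi-\Psi\le O(d\beta+\chi\varepsilon d^2).\tag{3.4}$$

*Proof.* Drop the indices $k$ and $j$, and let $(X,V)=\omega_k-\omega'_j=(\tilde X,\tilde V)+O(\eta)$. The interpolated states have velocities $-r$ and $-(p,\delta q)/s$. With the first expression in (3.2), this gives

$$\partial_t\Phi=-\langle EX-V\mid r\rangle+O(\eta^2),\qquad\partial_{t'}\Psi=\langle\delta EX-V\mid p\rangle+\langle X+\delta E^*V\mid q\rangle+O(\eta^2).$$

We now apply the monotonicity of each operator between the point produced by FDR and the point produced by $\mathrm{GFB}_\varepsilon$. By (2.2) and (3.1),

$$\begin{aligned}
0\le\langle y-y'\mid a-a'\rangle&=\langle EX\mid V\rangle+\langle X\mid\varepsilon b'-b\rangle+\langle EX-V\mid r\rangle-\langle\delta EX-V\mid p\rangle+O(\eta\beta),\\
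0\le\langle x-c'\mid u-u'\rangle&=-\langle EX\mid V\rangle+(1-\varepsilon)\langle X\mid b'\rangle-\langle X+\delta E^*V\mid q\rangle+O(\eta\beta),\\
0\le\langle x-x'\mid b-b'\rangle&=\langle X\mid b-b'\rangle.
\end{aligned}$$

The sum of the three lines is (3.3). Since $X$, $V$ and $\eta$ are $O(d)$, the first line alone gives $\langle EX\mid V\rangle\ge-O(d\beta)$, and the second gives $\langle EX\mid V\rangle\le O(d\beta)$. Hence $\langle E\tilde X\mid\tilde V\rangle=O(d\beta)$. By (3.2),
$$\Phi-\Psi=-\langle E\tilde X\mid\tilde V\rangle+\tfrac\varepsilon2\|\tilde V-EE^*\tilde V\|^2.$$
The last term is nonnegative, is $O(\varepsilon d^2)$, and vanishes if $E$ is onto. ∎

*Proof of theorem 3.1.* Let $t_N=\rho N\le2N$, and consider the Lipschitz function
$$I(t)=\frac1\sigma\int_t^{t+\sigma}\Phi(t,t')\,dt'.$$
For almost every $t$,
$$\frac{dI}{dt}=\frac1\sigma\int_0^\sigma(\partial_t\Phi+\partial_{t'}\Psi)(t,t+\theta)\,d\theta+\frac{(\Phi-\Psi)(t,t+\sigma)-(\Phi-\Psi)(t,t)}\sigma.$$

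By proposition 3.1 (iii) and the Cauchy–Schwarz inequality, $\int_0^{t_N}\beta(t,t+\theta)\,dt=O(\sqrt N\,d)$ uniformly in $\theta\ge0$. Proposition 3.2 therefore yields
$$I(t_N)-I(0)\le O\big(\eta\sqrt N\,d\big)+O\Big(\frac{\sqrt N+\chi\varepsilon N}\sigma\,d^2\Big)=O(d^2/K).$$
Moreover $I(0)=O(d^2/K^2)$, by proposition 3.1 (ii) and $\sigma\eta=d/K$. So there is $t'\in[t_N,t_N+\sigma]$ with $\Phi(t_N,t')=O(d^2/K)$. Since $\beta=O(d/K)$ everywhere, the left-hand inequality in (3.4) gives $\Psi(t_N,t')=O(d^2/K)$ as well.

By hypothesis, $\operatorname{dist}(z_N)\le d/4$. By proposition 2.1 (iii) and (3.2), $\omega_N$ is then within $d/4$ of $Z$ for the norm $\|\cdot\|_\varepsilon$. For $j=\lceil t'/s\rceil$, we deduce
$$\operatorname{dist}(\zeta_j)\le d/4+O(d/\sqrt K).$$
We fix $K$ so that this is at most $d/2$. Counting the discarded iterates, and using $s\ge\varepsilon$, the number of iterations is at most
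$$4K^4\nu^2/\varepsilon+(2N+K\nu)/\varepsilon+2=O(\nu^2/\varepsilon)=O(N/\varepsilon+\chi\varepsilon N^2).\qquad∎$$

*Proof of theorem 3.2.* Here $Z=\{x^*\}\times Y$ for some set $Y$. Consider the dual functional $D(a,u)=g^*(a)+h^*(u)+f^*(-E^*a-u)$. Set $\tilde b=-E^*a-u$ and $\tilde x=\nabla f^*(\tilde b)$, so that $B\tilde x=\tilde b$. The subgradients of $D$ at $(a,u)$ are the pairs $(y-E\tilde x,c-\tilde x)$ with $a\in Ay$ and $u\in Cc$. Its minimizers are the pairs $(v,-E^*v)$ with $v\in Y$.

Let such a subgradient have norm $\xi$. Then $(c,a+E\tilde b)$ are the coordinates of a state of FDR. For this state, the argument of $J_A$ is $y+a+O(\xi)$, so $r=O(\xi)$. By (2.4) and proposition 2.1 (iii), its coordinates are within $O(\tau\xi)$ of $Z$, and in turn $\|\tilde b\|\le2\|\tilde x-x^*\|=O(\tau\xi)$. Hence the distance from $(a,u)$ to $\arg\min D$ is at most $t\xi$, where $t$ is an absolute multiple of $\tau$.

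Such an error bound implies quadratic growth (see Drusvyatskiy and Lewis, 2018). Indeed, let $\hat w=\operatorname{prox}_{tD}w$. Then $\hat w$ is within $\|w-\hat w\|$ of $\arg\min D$, so
$$D(w)-\min D\ge D(w)-D(\hat w)\ge\frac{\|w-\hat w\|^2}t\ge\frac{\operatorname{dist}(w,\arg\min D)^2}{4t}.\tag{3.5}$$

Now take a state $\zeta$ of $\mathrm{GFB}_{1/2}$, with the notations of § 2.2. Let $\zeta^*$ be the nearest fixed point and $\mathcal E=\langle R\mid\zeta-\zeta^*\rangle$. Between these two states, proposition 2.1 (i) gives $\|R\|^2\le\frac43\mathcal E$, and (2.7) shows that $m_A$, $m_B$, $m_C$ and $\|b\|^2$ are $O(\mathcal E)$. By (2.6), so are $\|\tilde b\|^2$ and $\|v-a\|^2$. The subgradient inequality gives
$$D(a,u)-\min D\le m_A+m_C+\langle\tilde b\mid\tilde x-x^*\rangle\le m_A+m_C+\|\tilde b\|^2/\mu=O(\mathcal E/\mu),$$
where we used $\mu<2$. Together with (3.5) and $\|x-x^*\|^2\le m_B/\mu$, this yields $\operatorname{dist}(\zeta)^2=O(\tau\mathcal E/\mu)$. One iteration decreases $\operatorname{dist}(\zeta)^2$ by at least $2\mathcal E-\|R\|^2\ge\frac23\mathcal E$, and the result follows. ∎

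*Proof of theorem 3.3.* This is the error bound argument mentioned in § 1. Given a state $z$ of FDR, consider the state $\zeta$ of GFB with coordinates $(x,v')$, where $v'=v+(1-\varepsilon)(r-Eb)$. By (2.2) and (2.5), the arguments of its two resolvents are
$$y+a/\varepsilon\qquad\text{and}\qquad x+u/(1-\varepsilon)-E^*r.$$
So the first resolvent returns $y$, and the second returns a point within $\|r\|$ of $x$. Thus $\|R\|\le\|r\|$.

By (2.4) and (2.5), some $(x^*,v^*)\in Z$ satisfies $\|x-x^*\|\le4\tau\|r\|$ and $\|v'-v^*\|\le4\tau\|r\|$. As $\|b\|\le2\|x-x^*\|$, we get $\operatorname{dist}(z)\le17\tau\|r\|$. By (2.3), one iteration of FDR decreases $\operatorname{dist}(z)^2$ by at least $\|r\|^2/4\ge\operatorname{dist}(z)^2/(34\tau)^2$. ∎

## 4 Worst-Case Illustration

We now show that both exponents are attained on the problem

$$\text{find }x\in\arg\min f+\iota_{V_1}+\iota_{V_2}+\iota_{V_3},\tag{P3}$$

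where the $V_i$ are closed subspaces and $f$ is a convex quadratic form whose gradient has Lipschitz constant $1/N$. The admissible scalar step sizes are thus $\gamma<2N$.

### 4.1 Competing Algorithms and Lower Bounds

A *scheme* is either GFB with three scalar weights, or FDR with one of the three indicators particularized and scalar weights on the other two. We encode it by $\ell=(\ell_1,\ell_2,\ell_3)$, where $\ell_i=0$ for a particularized term and $\ell_i=1/w_i\ge1$ otherwise. We set $\ell_{ij}=\ell_i+\ell_j$ and $\Lambda=\max_i\ell_i$. The two *reference schemes* are FDR with $\ell=(2,2,0)$ and GFB with $\ell=(3,3,3)$, both run with $\gamma=\rho=1$.

Let $V_0$ be the particularized subspace, or $\mathcal H$ if there is none, and let $U$ be the product of the other $V_i$. Let $E$ be the diagonal embedding and $S=EV_0$. For the squared norm $\sum_iw_i\|z_i\|^2$, every scheme reads

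$$Ex=P_Sz,\qquad z\leftarrow T_\rho z-\rho\gamma P_UE\nabla f(x),\qquad T_\rho\overset{\rm def}=\mathrm{Id}+\rho\big(P_U(2P_S-\mathrm{Id})-P_S\big).\tag{4.1}$$

In all our instances, $V_1\cap V_2\cap V_3=\{0\}$, and the only vectors $u_i\in V_i^\perp$ summing to zero are zero. So $0$ is the only fixed point, whatever the parameters.

We say that a scheme is *stuck for $J$ iterations* if, for every $\gamma\in[0,2N]$ and all relaxations $\rho_k\in[0,2]$, some $z_0\ne0$ satisfies $\|z_k\|^2\ge\frac13\|z_0\|^2$ for all $k\le J$. Its halving time then exceeds $J$, however the step size and relaxations are chosen.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for every large enough $N$, each of the following holds on some finite-dimensional instance of problem P3.*

(i) *The reference FDR has halving time $O(N)$, while every GFB scheme, with smallest weight $w$, is stuck for $c_0(N/w+wN^2)\ge2c_0N^{3/2}$ iterations.*

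(ii) *The reference GFB has halving time $O(N)$, while every FDR scheme, whichever term it particularizes, is stuck for $c_0N^2$ iterations.*

The algorithm $\mathrm{GFB}_\varepsilon$ derived from the reference FDR has smallest weight $\varepsilon/2$. So (i) shows that corollary 3.1 is sharp for every $\varepsilon$, already for $n=2$, and (ii) shows that theorem 3.3 is sharp.

Tuning the weights coordinate by coordinate does not remove the obstruction.

**Corollary 4.1.** *There are instances in $L^2(\mathbb R)$ on which the reference schemes have the same halving times as in theorem 4.1, and on which the lower bounds $2c_0N^{3/2}$ and $c_0N^2$ on halving times hold for all admissible diagonal preconditioners. By this we mean that $\Gamma$ and the $W_i$ are multiplications by measurable functions, bounded and bounded away from zero.*

### 4.2 Rotations and Their Damping

A *plane block* of type $\{i,j\}$ and angle $\alpha\in\,]0,\pi/2[$ is the instance in $\mathbb R^2$ where $V_i$ and $V_j$ are lines at angle $\alpha$, the third subspace is $\mathbb R^2$, and $f=0$. We analyze it through principal angles, as is classical for the Douglas–Rachford algorithm (Bauschke et al., 2014).

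**Proposition 4.1.** *For every scheme and plane block, there are a number $\lambda=\sin^2\theta\in\,]0,1[$ depending continuously on $\alpha$, a unit vector $e\in\mathbb R^2$, and a plane $\Pi$ of states, invariant under $P_S$ and $P_U$, such that*

(i) $\sin^2\alpha\le\lambda\ell_{ij}\le\sin^2\alpha+\sin^4\alpha$;

(ii) *$\Pi$ can be identified isometrically with $\mathbb C$ so that $Ee=1$, $P_S$ is the real part, and $T_\rho$ is the multiplication by $1+\frac\rho2(\exp(2\mathrm i\theta)-1)$, whose squared modulus is $1-\rho(2-\rho)\lambda\ge1-\lambda$;*

(iii) *$\|T_1\|^2=1-\lambda$, and $\|z\|^2\le\Lambda\|z-T_1z\|^2$ for all $z\perp\Pi$.*

*Proof.* Let $M$ be the compression to $V_0$ of $E^*P_{U^\perp}E=\sum_kw_kP_{V_k^\perp}$. Let $\lambda$ be its smallest eigenvalue and $e$ an associated unit eigenvector. If one of the two lines, say $V_j$, is particularized, then $M$ is the number $w_i\sin^2\alpha$. Otherwise $M$ acts on $\mathbb R^2$, with trace $w_i+w_j$ and determinant $w_iw_j\sin^2\alpha$. In both cases its spectrum lies in $]0,1[$, and
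$$\sin^2\alpha=\lambda\ell_{ij}-\lambda^2\ell_i\ell_j,\qquad\lambda\ell_i\ell_j\le\ell_{ij}/2.$$
Hence $\lambda\ell_{ij}\le2\sin^2\alpha$ and $\lambda^2\ell_i\ell_j\le(\lambda\ell_{ij})^2/4\le\sin^4\alpha$, which proves (i).

Since $P_SP_UEe=(1-\lambda)Ee$, the plane $\Pi$ spanned by $Ee$ and $P_UEe$ is invariant under both projectors. It meets $S$ and $U$ along lines at angle $\theta$. On $\Pi$, the product $(2P_U-\mathrm{Id})(2P_S-\mathrm{Id})$ is therefore the rotation by $2\theta$, which proves (ii).

A second eigenvalue $\lambda'\ge\lambda$, if there is one, gives in the same way a plane orthogonal to $\Pi$. On it, $\|T_1z\|^2=(1-\lambda')\|z\|^2$ and $\|z-T_1z\|^2=\lambda'\|z\|^2$, with $\lambda'\ge(w_i+w_j)/2\ge1/\Lambda$. The orthogonal complement of these planes lies in $S^\perp$ and is invariant under $P_U$. Now $S\cap U=\{0\}$ and $\dim S=\operatorname{codim}U$, so $S^\perp\cap U^\perp=\{0\}$. The complement thus lies in $S^\perp\cap U$, where $T_1=0$. This proves (iii). ∎

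A *damped block* is the direct sum of two plane blocks, coupled by
$$f(x)=\frac1{2N}\|Qx\|^2.$$
Here $Q$ is the orthogonal projector onto $(e_1+e_2)^\perp$, where $e_1$ and $e_2$ are unit vectors of the first and second plane. We show that $f$ damps both rotations as soon as their angles differ by order $1/N$. Deducing decay from observability in this way is a standard idea for damped waves (Haraux, 1989).

**Proposition 4.2.** *Let $\theta_1,\theta_2\le\pi/4$ be the angles given by proposition 4.1 for a reference scheme on the two planes of a damped block. If $\theta_1$, $\theta_2$ and $|\theta_1-\theta_2|$ are at least $1/(10N)$, then this scheme has halving time $O(N)$ on the block.*

*Proof.* Let $\|z_0\|=1$. By proposition 2.1 with $\kappa=1/N$, the quantity $\langle r_k\mid z_k\rangle$ is at least $\frac34\|r_k\|^2$ and at least $\|Qx_k\|^2/(2N)$. Moreover, one iteration decreases $\|z_k\|^2$ by $2\langle r_k\mid z_k\rangle-\|r_k\|^2\ge\frac23\langle r_k\mid z_k\rangle$. Writing (4.1) as $z_{k+1}=T_1z_k+\xi_k$, we obtain
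$$\sum_k\|r_k\|^2\le2,\qquad\sum_k\|Qx_k\|^2\le3N,\qquad\sum_k\|\xi_k\|^2\le3/N.\tag{4.2}$$

For $l\in\{1,2\}$, let $\Pi_l$ and $\bar e_l$ be the plane and the vector of proposition 4.1. Decompose $z_k$ into components $\phi_{l,k}\in\Pi_l\simeq\mathbb C$ and an orthogonal remainder $z_k^\perp$. Since $z_k-T_1z_k=r_k+\xi_k$, proposition 4.1 (iii) gives $\sum_k\|z_k^\perp\|^2=O(1)$.

The vector $\hat x_k=\sum_l\operatorname{Re}(\phi_{l,k})\bar e_l$ is within $\|z_k^\perp\|$ of $x_k$, so $\sum_k\|Q\hat x_k\|^2=O(N)$. With $Q_{lm}=\langle\bar e_l\mid Q\bar e_m\rangle$, we have
$$\|Q\hat x_k\|^2=\tfrac12\sum_lQ_{ll}\big(|\phi_{l,k}|^2+\operatorname{Re}\phi_{l,k}^2\big)+Q_{12}\operatorname{Re}\big(\phi_{1,k}\phi_{2,k}+\phi_{1,k}\overline{\phi_{2,k}}\big),\tag{4.3}$$
where $|Q_{lm}|\le1$ and $Q_{ll}=1-\frac12\langle\bar e_l\mid e_l\rangle^2\ge\frac12$.

Fix $J$ and set $\Sigma=\sum_{k<J}(|\phi_{1,k}|^2+|\phi_{2,k}|^2)$. Let $\psi_k$ be any of the four products whose real part appears in (4.3). On $\Pi_l$, $T_1$ is the multiplication by $\cos\theta_l\exp(\mathrm i\theta_l)$, so
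$$\psi_{k+1}=\vartheta\psi_k+O\big(\|\xi_k\|(|\phi_{1,k}|+|\phi_{2,k}|+\|\xi_k\|)\big),$$
where the argument of $\vartheta$ is $2\theta_1$, $2\theta_2$ or $\theta_1\pm\theta_2$. In absolute value, this argument lies in $[1/(10N),\pi/2]$. Hence $|1-\vartheta|\ge|\sin\arg\vartheta|\ge1/(20N)$.

Summing the recursion and using (4.2), we get $\sum_{k<J}\psi_k=O(N+\sqrt{N\Sigma})$. Summing (4.3) then gives $\Sigma=O(N+\sqrt{N\Sigma})$, that is $\Sigma=O(N)$. Finally,
$$J\|z_J\|^2\le\sum_{k<J}\|z_k\|^2=O(N),$$
so $\|z_J\|\le\frac12$ for some $J=O(N)$ independent of $z_0$. ∎

### 4.3 Defeating All the Weights

*Proof of theorem 4.1.* The instance is a finite direct sum of blocks. The iteration acts on each block separately. It thus suffices that the reference scheme $\bar\ell$ have halving time $O(N)$ on every block, and that each competing scheme $\ell$ be stuck on at least one.

*Unbalanced weights.* Take one plane block of each type, with $\sin^2\alpha=1/N$. By proposition 4.1, the reference scheme has $\lambda\ge1/(6N)$ on each, hence halving time $O(N)$. A scheme $\ell$ has $\lambda\le2/(N\Lambda)$ on one of them. Starting from $Ee$, it satisfies $\|z_k\|^2\ge1-k\lambda$, so it is stuck for $N\Lambda/4$ iterations.

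This gives the term $N/w$ in (i). It also proves (i) when $\Lambda\ge\sqrt N$, and (ii) when $\Lambda\ge N$.

*A resonance for each remaining scheme.* Let $\ell$ be a competing scheme with $\Lambda\le\sqrt N$ in case (i), or $\Lambda\le N$ in case (ii). Set
$$\lambda=\Lambda/N^2\ \text{ in case (i)},\qquad\lambda=1/N^2\ \text{ in case (ii)},$$
so that $\lambda\Lambda\le1/N$. By proposition 4.1 (i) and continuity, for each type $\{i,j\}$ there is a plane block on which $\ell$ has exactly this value $\lambda$.

Let $\theta_{ij}$ be the angle of the *reference* scheme on that block, and let $q_{ij}=\ell_{ij}/\bar\ell_{ij}\in[1/6,\Lambda]$. Applying proposition 4.1 (i) to both schemes gives $\sin^2\theta_{ij}=\lambda q_{ij}(1+O(1/N))$, and therefore
$$\theta_{ij}=\sqrt{\lambda q_{ij}}+O(N^{-3/2}),\qquad\frac1{\sqrt6\,N}\le\sqrt{\lambda q_{ij}}\le\frac1{\sqrt N}.\tag{4.4}$$

We claim that two of these three angles are well separated. In case (i), $\bar\ell=(2,2,0)$, and
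$$q_{13}+q_{23}-2q_{12}=\ell_3\ge1.$$
So $q_{13}$ or $q_{23}$ exceeds $q_{12}$ by at least $1/2$. The corresponding values of $\sqrt{\lambda q}$ differ by at least $\sqrt\lambda/(4\sqrt\Lambda)=1/(4N)$.

In case (ii), $\bar\ell=(3,3,3)$. Name the indices so that $\ell_i\ge\ell_j$ and $\ell_k=0$. Then $q_{ij}\ge2q_{jk}$, and the corresponding values differ by at least $(\sqrt2-1)/(\sqrt6\,N)>1/(6N)$.

By (4.4), for $N$ large these two plane blocks satisfy the hypotheses of proposition 4.2. We couple them into a damped block, taking for $e_1$ and $e_2$ the vectors that proposition 4.1 attaches to the *competing* scheme $\ell$. The reference scheme has halving time $O(N)$ on this block.

Now start $\ell$ from $z_0=Ee$, where $e=(e_1+e_2)/\sqrt2$. This scheme has the same angle on both planes. By induction, the two complex components of $z_k$ remain equal, so that $x_k\in\mathbb Re$ and $\nabla f(x_k)=0$ for all $k$. Whatever $\gamma$ and the $\rho_k$, proposition 4.1 (ii) gives
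$$\|z_k\|^2\ge1-k\lambda\ge\tfrac12\qquad\text{for all }k\le1/(2\lambda).$$

*Finitely many blocks suffice.* On this block, each $\|z_k\|$ is a continuous function of the weights, of $\gamma\in[0,2N]$ and of $(\rho_0,\dots,\rho_{k-1})\in[0,2]^k$. The last two ranges are compact. So all the schemes in a neighborhood of $\ell$ are stuck for $1/(2\lambda)$ iterations. We shrink this neighborhood so that $\Lambda$ varies on it by at most a factor 2.

The remaining schemes form a compact set, which finitely many such neighborhoods cover. We add the corresponding damped blocks to the instance. Each remaining scheme is then stuck for $N^2/(4\Lambda)$ iterations in case (i), and for $N^2/2$ iterations in case (ii). Since $w=1/\Lambda$, the theorem holds with $c_0=1/8$. ∎

**Remark 4.1.** The slow trajectories start from the usual initialization, where all the $z_i$ equal $x_0$. On a plane block or an exactly tuned damped block, with $\rho=1$, the iterate is $x_k=\cos^k\theta\,\cos(k\theta)\,x_0$, where $\sin^2\theta=\lambda$. The slowness is therefore visible on the primal iterate itself.

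*Proof of corollary 4.1.* Let $m$ be the dimension of an instance from theorem 4.1. For each $(m+1)$-adic interval $I$, let $\mathcal H_I$ be the space of functions supported in $I$, with zero mean, and constant on each of its $m+1$ children. It has dimension $m$, and $L^2(\mathbb R)$ is the orthogonal sum of the $\mathcal H_I$. We put an isometric copy of the instance on each. This does not change the halving time of the reference scheme.

Given admissible functions $\gamma(\cdot)$ and $w_i(\cdot)$, choose a common Lebesgue point $t$, and let $I\ni t$ shrink to $t$. Let $\varphi$ be any of $\gamma$, $1/\gamma$, $w_i$ and $w_i/\gamma$. Every $\xi\in\mathcal H_I$ satisfies $\sup|\xi|^2\le(m+1)\|\xi\|^2/|I|$, so that, uniformly over $\mathcal H_I$,
$$\|(\varphi-\varphi(t))\xi\|=o(\|\xi\|).\tag{4.5}$$
Admissibility implies $\langle\nabla f(\xi)\mid\xi\rangle\le2\langle\Gamma^{-1}\xi\mid\xi\rangle$. Taking a nonzero $\xi\in\mathcal H_I$ with $\nabla f(\xi)=\xi/N$ shows that $\gamma(t)\le2N$.

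Next, let $y$ and $y'$ be the projections of $\xi\in\mathcal H_I$ onto $V_i$ in the usual metric and in the metric $\varphi$, respectively. The two orthogonality conditions give
$$\langle\varphi(y'-y)\mid y'-y\rangle=\langle(\varphi-\varphi(t))(\xi-y)\mid y'-y\rangle.$$
Since $\xi-y\in\mathcal H_I$, (4.5) yields $y'-y=o(\|\xi\|)$.

So each operation of the preconditioned algorithm is a bounded linear operator, independent of $I$, which differs on $\mathcal H_I$ by $o(1)$ from the same operation with the parameters frozen at $t$. The frozen operations preserve $\mathcal H_I$, so the same holds for any fixed number of iterations. By (4.5), the two norms on states are asymptotically proportional over $\mathcal H_I$. The frozen scheme is stuck by theorem 4.1, and $1/3>1/4$. For $I$ small enough, the preconditioned algorithm thus fails to halve the norm during the stated number of iterations. ∎

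## 5 Conclusion

Suitable weights make the generalized forward-backward as fast as the forward-Douglas–Rachford, up to a constant factor, when there are two nonsmooth terms or when the smooth term is well conditioned. From three nonsmooth terms on, neither algorithm dominates the other. In the worst case, giving up the particularization raises the halving time to the power $3/2$, while imposing it squares the halving time.

The lower bounds concern the plain iterations, with scalar or diagonal weights kept fixed. They rest on resonances, and we do not know whether varying the weights along the iterations can bring the exponent below $3/2$.
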